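# Almost Every Robust Temporal GNN Is a Formula of a Product Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of temporal and modal logics were recently shown to give lower bounds on the expressive power of temporal graph neural networks (TGNNs). Upper bounds are harder, since a real-valued TGNN can simulate a Turing machine on a single node. We prove a matching upper bound for almost all weights, provided that verdicts survive small perturbations of the input. On snapshots of bounded degree, a recursive TGNN whose weights avoid an algebraic hypersurface either has arbitrarily small adversarial examples, or is equivalent to a formula in the product of recursive past temporal logic and graded modal logic. Conversely, every such formula is expressed robustly on an open set of weights. This characterisation assumes neither finite precision, nor noise on hidden states, nor definability in a background logic. The formula can be extracted, which makes verification of these networks decidable. The upper bound extends to sigmoidal, GRU and LSTM architectures. On words, it says that almost every network of these kinds, if robust, recognises a regular language.

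## 1 Introduction

The expressive power of *graph neural networks* (GNNs) is by now described quite precisely by modal logics [1, 4, 5, 8, 11, 14]. Such descriptions have two halves. A lower bound turns formulas into networks, and an upper bound turns networks into formulas. The second half is the one needed to verify a given network, or to explain it by rules.

For *temporal* GNNs, which read a sequence of graphs, Sälzer, Wałęga and Lange [15] proved the first half: recursive TGNNs express every property definable in the product logic $\mathsf{PTL}_{\mathsf P,\mathsf Y}\times\mathsf K$. They left tight bounds open, and named rule extraction and complexity analysis as further goals. The obstacle is the real vector that each node carries through arbitrarily many snapshots. On a single node, a recursive TGNN is a recurrent neural network (RNN), and RNNs simulate Turing machines [17]. Known ways around this obstacle replace the reals by floats [1], add noise to the whole hidden state [6, 12], or consider only properties definable in monadic second-order logic (MSO) [1].

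**Our contribution.** We keep exact real arithmetic and impose two conditions. The weights are *generic*, which holds with probability one if they are drawn from a density. The verdicts are *robust* to some small perturbation of a single input feature. Neither condition suffices alone. Together they single out a product logic $\mathsf{PTL}_\mu\times\mathsf{GK}$, which extends that of [15] by counting and by recursion over time.

- For every generic recursive TGNN, degree bound and $\varepsilon>0$, there is a formula whose verdict on each input is the network's verdict on an $\varepsilon$-perturbation of the unravelled input. It uses $O(\log(2/\varepsilon))$ bits of memory per node, for all graph sizes and all lengths (Theorem 1).
- On bounded degree, the properties expressed robustly by generic recursive TGNNs are exactly those definable in $\mathsf{PTL}_\mu\times\mathsf{GK}$ (Theorem 2).
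- On a fixed set of nodes, a generic TGNN agrees with a finite automaton on every input at which it is $\varepsilon$-robust (Theorem 3).
- The formula is computable. Verification of robust TGNNs is decidable off the exceptional hypersurface and undecidable in general (Theorem 4).
- The upper bounds extend to sigmoidal TGNNs, graph GRUs and graph LSTMs (Theorem 5). They fail without perturbations and for time-and-graph TGNNs, and Theorem 1 fails without the degree bound (Theorem 6).

The main technical step is a controllability lemma. Whatever the remaining layers do, a generic first layer lets one scalar input cancel any small change of the hidden state in a bounded number of steps. The input can therefore steer the exact computation onto finitely many states.

## 2 Related work

**Temporal GNNs.** The distinguishing power of TGNNs has been studied through temporal Weisfeiler–Leman tests [19, 22] and by comparing architectures [9]. The work closest to ours is [15]. We adopt its recursive architecture, and our translation of formulas into networks is a variant of those in [4, 15].

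**Logical expressiveness of static GNNs.** With a fixed number of layers and bounded degree, every GNN is equivalent to a graded modal formula, because only finitely many neighbourhoods exist [11]. This argument is unavailable when time is unbounded. Ahvonen et al. [1] characterise recurrent GNNs on static graphs by a rule-based modal logic, either for floats or relative to MSO. For unrestricted reals their logic is infinitary.

**Robust analog computation.** Casey [6] and Maass and Orponen [12] showed that noise on the hidden state reduces RNNs to finite automata. The idea that robustness and compactness yield finiteness is theirs. Robustness to *input* perturbations is much weaker, since a network can clean its input and then compute exactly. Moore [13] conjectured that universal computation is neither stable nor generic in finite dimension; see also [7].

**Controllability.** Albertini and Dai Pra [2] proved forward accessibility for generic single-layer sigmoidal RNNs. For such networks on words, Theorem 5 is close to a combination of their result with Casey's argument. Tabuada and Pappas [20] obtain finite abstractions of controllable linear systems. Neither result covers the truncated-ReLU networks of [15]. These switch between linear maps of varying rank, are in general not accessible, and share weights across unboundedly many nodes.

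## 3 Notation

We write $x\,\|\,y$ for concatenation of vectors, $\odot$ for the entrywise product, and $\otimes$ for the Kronecker product. "Almost every" and "null" refer to Lebesgue measure.

A *graph* $G=(V,E,c)$ is finite, undirected and loop-free, with features $c:V\to\mathbb R^m$, where $m\ge1$. A *temporal graph* $TG=(G_1,\dots,G_\ell)$ is a nonempty sequence of *snapshots* $G_t=(V,E_t,c_t)$ on a common node set. It is *coloured* if all features lie in $\{0,1\}^m$.

We let $\mathcal G_\Delta$ be the class of pairs $(TG,v)$ with $TG$ coloured, $v\in V$, and all snapshots of degree at most $\Delta$. The number of nodes, the length, and the number of neighbours that a node meets over time are unbounded.

Throughout, $0<\varepsilon\le1$. An *$\varepsilon$-perturbation* of $TG$ adds a number from $[-\varepsilon,\varepsilon]$ to the first feature of each node in each snapshot. Edges and other features are unchanged.

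## 4 Recursive TGNNs and robustness

A *message-passing network* $M$ has $k\ge1$ layers. Layer $i$ replaces the vector $x_v$ at each node $v$ by
$$N_i\Big(x_v\,\Big\|\sum_{\{v,w\}\in E}x_w\Big),$$
where $N_i$ is a fully connected feedforward network with activation $\sigma$ at every neuron. Until Section 7, $\sigma$ is the truncated ReLU $\max(0,\min(1,x))$.

**Definition 1.** A *recursive TGNN* is a pair $T=(M,\mathsf{out})$, where $M$ has input dimension $m+d$ and output dimension $d$, and $\mathsf{out}:\mathbb R^d\to\{0,1\}$. It computes
$$h_v(0)=0,\qquad h_v(t)=M\big((V,E_t,[w\mapsto c_t(w)\,\|\,h_w(t-1)]),v\big).$$
Its *verdict* is $T(TG,v)=\mathsf{out}(h_v(\ell))$.

This is the class $\mathcal T_{\mathsf{rec}}[\hat{\mathcal M}]$ of [15], with real weights and arbitrary output functions allowed. An *architecture* fixes $m$, $d$, $k$ and the shapes of the $N_i$. The vector $\theta$ of all weights and biases of $M$ is called the *weights*.

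**Definition 2.** $T$ is *$\varepsilon$-robust at* $(TG,v)$ if all $\varepsilon$-perturbations of $TG$ receive the same verdict at $v$. It *robustly expresses* $\mathcal P\subseteq\mathcal G_\Delta$ if, among the members of $\mathcal G_\Delta$, it accepts exactly those in $\mathcal P$, and for some $\varepsilon$ it is $\varepsilon$-robust at all of them.

We also use the *unravelling* of $(TG,v)$. It replaces the $k$-hop neighbourhood of $v$ in the last snapshot by the tree of non-backtracking walks, and gives each tree node a private history, unravelled in the same way (Appendix A.2). The unravelling of a member of $\mathcal G_\Delta$ lies in $\mathcal G_\Delta$ and receives the same verdict.

## 5 A product logic with recursion

**Graded modal logic $\mathsf{GK}$.** Its formulas are built from colours and variables using $\neg$, $\wedge$ and $\Diamond^{\ge j}$. The formula $\Diamond^{\ge j}\varphi$ holds at $(v,t)$ if $\varphi$ holds at $(w,t)$ for at least $j$ neighbours $w$ of $v$ in $G_t$.

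**Product logic $\mathsf{PTL}_\mu\times\mathsf{GK}$.** A *formula* has the form
$$\Phi=(\varphi_0;\ X_1\equiv\mathsf Y\varphi_1,\ \dots,\ X_r\equiv\mathsf Y\varphi_r),$$
where the $\varphi_i$ are $\mathsf{GK}$ formulas over the colours and $X_1,\dots,X_r$. The variable $X_i$ holds at $(v,t)$ if $t>1$ and $\varphi_i$ holds at $(v,t-1)$. The verdict $\Phi(TG,v)$ is the truth value of $\varphi_0$ at $(v,\ell)$.

This form of recursion is familiar from temporal fixpoint logic [21] and the modal substitution calculus [1, 10]. For example, $X\equiv\mathsf Y(\varphi\vee X)$ defines "$\varphi$ held at some earlier time", so the logic contains $\mathsf{PTL}_{\mathsf P,\mathsf Y}\times\mathsf K$. The definition $X\equiv\mathsf Y(c_1\vee X\vee\Diamond^{\ge2}X)$ describes an infection that starts at colour $c_1$ and spreads to nodes with two infected contacts at once.

## 6 Logical expressiveness of generic recursive TGNNs

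Our main theorem makes no robustness assumption, and it applies to contracting and chaotic dynamics alike.

**Theorem 1.** *For every architecture and every $\Delta$ there is a nonzero integer polynomial $q_\Delta$ with the following property. Let $T$ have weights with $q_\Delta(\theta)\neq0$. For every $\varepsilon$ there is a formula $\Phi$ such that, for all $(TG,v)\in\mathcal G_\Delta$, the network $T$ gives the verdict $\Phi(TG,v)$ on some $\varepsilon$-perturbation of the unravelling of $(TG,v)$. For fixed $T$ and $\Delta$, the formula has $O(\log(2/\varepsilon))$ variables.*

*Proof sketch.* We cut time into blocks of $d^2$ steps. Within a block, half of the perturbation budget moves the computation away from all breakpoints of $\sigma$. The final state is then locally an affine function of the initial states and the perturbations. For generic weights, every change of the initial states can be cancelled by the perturbations, whichever neurons are active. We prove this by comparing degrees in a polynomial invariant.

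Hence the final state lies in one of finitely many affine subspaces and can be moved in all directions within it. The other half of the budget moves it onto a fixed finite net. The steered network is a finite message-passing automaton, which a formula can describe. The full proof is in Appendices B.1–B.3. ∎

If $T$ is robust, the perturbation does not affect the verdict, and we obtain an exact characterisation.

**Theorem 2.** *For $\mathcal P\subseteq\mathcal G_\Delta$, the following are equivalent.*

1. *$\mathcal P$ is definable on $\mathcal G_\Delta$ in $\mathsf{PTL}_\mu\times\mathsf{GK}$.*
2. *Some architecture and output function robustly express $\mathcal P$ on a nonempty open set of weights.*
3. *Some architecture and output function robustly express $\mathcal P$ on a non-null set of weights.*
4. *Some recursive TGNN whose weights are algebraically independent over $\mathbb Q$ robustly expresses $\mathcal P$.*

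*Proof sketch.* Subformulas can be evaluated by saturated neurons, which tolerate small changes of weights and features. This gives (1)⇒(2). Theorem 1 gives (4)⇒(1). See Appendix B.4. ∎

Many TGNNs are deployed on a fixed set of nodes, such as the sensors of a road network. In this case the input itself can be perturbed, without unravelling.

**Theorem 3.** *For every architecture and every $n$ there is a nonzero integer polynomial $q'_n$ with the following property. Let $T$ have weights with $q'_n(\theta)\ne0$. For every $\varepsilon$ there is a deterministic finite automaton with $O(\varepsilon^{-nd})$ states that reads coloured snapshots on $\{1,\dots,n\}$ and outputs a verdict for each node. On every input, these are the verdicts of $T$ on some $\varepsilon$-perturbation of that input.*

*Proof sketch.* We steer the joint state of all nodes, using blocks of $nd^2$ steps. The controllability lemma allows for weights shared between nodes. See Appendix B.3. ∎

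For $n=1$ this is a statement about RNNs: the $\varepsilon$-robustly accepted words and the $\varepsilon$-robustly rejected words are separated by an automaton with $O(\varepsilon^{-d})$ states. It quantifies what memory costs. For example, recognising binary palindromes of length $2\ell$ requires $2^\ell$ states. A fixed generic network can thus do so $\varepsilon$-robustly only if $\varepsilon=O(2^{-\ell/d})$.

We turn to extraction and verification. Here $\theta$ and $\varepsilon$ are rational, and $\mathsf{out}$ is a rational linear threshold.

**Theorem 4.**

1. *If $q_\Delta(\theta)\neq0$, a formula with the verdict property of Theorem 1 is computable from $T$, $\Delta$ and $\varepsilon$.*
2. *Suppose also that $T$ is $\varepsilon$-robust throughout $\mathcal G_\Delta$. Then it is decidable whether $T$ accepts every member of $\mathcal G_\Delta$ that satisfies a given formula, and whether two such networks agree on $\mathcal G_\Delta$.*
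3. *Without the condition $q_\Delta(\theta)\ne0$, both problems in (2) are undecidable, even for $\Delta=0$.*

*Proof sketch.* A suitable net can be found using linear real arithmetic, and satisfiability of formulas on $\mathcal G_\Delta$ is decidable. Part (3) follows from [17]. See Appendix B.5. ∎

## 7 Logical expressiveness of smooth, gated and time-and-graph TGNNs

A *sigmoidal TGNN* is a recursive TGNN with tanh or logistic activation in which every layer of neurons has width at least $d$. *Graph GRUs* and *graph LSTMs* are the usual cells with graph convolutions in their gates, as in [16]; see Appendix A.1.

**Theorem 5.** *For sigmoidal TGNNs, graph GRUs and graph LSTMs, the conclusions of Theorems 1 and 3, apart from the size bounds, hold for almost all weights and all $\Delta$ and $n$. In particular, for almost all weights, a property robustly expressed on $\mathcal G_\Delta$ is definable in $\mathsf{PTL}_\mu\times\mathsf{GK}$.*

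*Proof sketch.* Very large inputs erase the state. From the finitely many resulting states, one explicit choice of weights gives the inputs full control. By analyticity in the weights, almost every choice does. By analyticity in the inputs, control is then available from every state with arbitrarily small inputs. Compactness yields a finite net. See Appendix B.6. ∎

Theorem 4(3) shows that genericity is needed. We now examine the other hypotheses. A *time-and-graph* TGNN [9, 15] processes features and states by separate message-passing networks $M_1$ and $M_2$, and combines the two results in a feedforward cell.

**Theorem 6.** *Let $\mathcal L$ be any logic with countably many formulas. For each statement below there are a truncated-ReLU architecture, a threshold output and a nonempty open set of weights on which it holds almost everywhere.*

1. *The recursive TGNN is not equivalent on $\mathcal G_0$ to any formula of $\mathcal L$.*
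2. *For a given $\Delta$, the time-and-graph TGNN robustly expresses a subset of $\mathcal G_\Delta$ that is not definable in $\mathcal L$.*
3. *Every formula of $\mathcal L$ disagrees with the recursive TGNN on some star, which is its own unravelling and at which the network is $\frac1{10}$-robust.*

*Proof sketch.* In each case the verdicts determine a real parameter, so each formula accounts for only a null set of weights. In (2), $M_1$ removes the perturbation before it reaches the state. See Appendix B.7. ∎

## 8 Conclusion

We have shown that, on bounded degree, a product logic describes exactly what recursive TGNNs compute robustly with generic weights. Anything beyond it requires either weights on a hypersurface or arbitrarily small adversarial examples. The description is effective, so it supports both rule extraction and verification.

Two questions remain. One is whether robustness to input perturbations can be replaced by stability under small changes of the weights, which would be a form of Moore's conjecture. The other is whether Theorem 5 holds for stacked smooth recurrent layers.

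**Limitations.** Genericity concerns fully connected layers in which features and states meet. As Theorem 6(2) shows, architectures that shield the state from the raw input can behave differently. The degree bound is necessary in Theorem 1, but we have no characterisation of networks that are robust on all graphs at once. Theorem 4 takes robustness as a promise, and our constants are too large for direct practical use.

## A Omitted definitions

### A.1 Gated architectures

For each gate name $g$, with its own weights, put
$$\Lambda_g(x)_v=C_g\,(c(v)\|x_v)+A_g\sum_{\{v,w\}\in E}(c(w)\|x_w)+b_g .$$
Let $\operatorname{sig}$ be the logistic function. A *graph GRU* updates $h$ by
$$r=\operatorname{sig}\Lambda_r(h),\quad f=\operatorname{sig}\Lambda_f(h),\quad h'=f\odot h+(1-f)\odot\tanh\Lambda_g(r\odot h).$$
A *graph LSTM* has state $(s,h)\in\mathbb R^{2d}$ and gates $i,f,o$ of the form $\operatorname{sig}\Lambda(h)$. Its update is
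$$s'=f\odot s+i\odot\tanh\Lambda_g(h),\qquad h'=o\odot\tanh s'.$$
Both start from $0$ and apply $\mathsf{out}$ to the final state. They use $k=2$ and $k=1$ rounds of message passing, respectively.

### A.2 Systems, terms and unravellings

A *system* consists of a compact set $X\subseteq\mathbb R^D$ containing $0$ and finitely many *operations* $f:(\mathbb R^D)^r\times\mathbb R^e\to\mathbb R^D$. Here $r,e\ge1$ depend on $f$, and $f$ must map $X^r\times[-1,1]^e$ into $X$.

A *term* of height $0$, or *leaf*, is a point of $\mathbb R^D$. A term of height $j+1$ is an expression $f(s_1,\dots,s_r)$ with all $s_i$ of height $j$. A term is *ground* if all its leaves are $0$. Its *shape* is obtained by forgetting the values of the leaves. There are finitely many shapes of each height.

A *perturbation* $u$ of a term $s$ supplies the last argument for each occurrence of an operation, and $\operatorname{val}(s,u)$ is the resulting value. It is an $\varepsilon$-perturbation if $\|u\|_\infty\le\varepsilon$.

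A network gives rise to two systems.

- The *global system* for $n$ nodes has one unary operation for each coloured graph on $\{1,\dots,n\}$. It maps the joint state and $u\in\mathbb R^n$ to the next joint state, with $u_v$ added to the first feature of $v$.
- The *local system* for $\Delta$ has an operation $f_\tau$ for each coloured rooted tree $\tau$ on nodes $1,\dots,r$ with depth at most $k$ and degree at most $\Delta$. It returns the next state of the root when node $i$ has state $x_i$ and $u_i$ is added to its first feature.

For the states of one node we take $X=[-1,1]^d$. For the LSTM we take $[-R,R]^d\times[-1,1]^d$ with $R=1/(1-f_{\max})$. Here $f_{\max}<1$ bounds the forget gates over the bounded degrees, features and vectors $h$ in question. The global system uses the $n$-th power of this set.

Let $(TG,v)\in\mathcal G_\Delta$. The only *term of $(w,0)$* is the leaf $0$. A *term of $(w,t)$* has the form $f_\tau(s_1,\dots,s_r)$. Here $\tau$ is the tree of non-backtracking walks of length at most $k$ from $w$ in $G_t$, numbered arbitrarily. Walk $i$ carries the colours of its endpoint $w_i$, and $s_i$ is a term of $(w_i,t-1)$.

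Conversely, every ground term has a *realisation*. A leaf is realised by one distinguished node with no snapshots. To realise $f_\tau(s_1,\dots,s_r)$, take the disjoint union of the realisations of the $s_i$ and append a snapshot that copies $\tau$ onto their distinguished nodes. All other nodes are isolated in this snapshot and have zero features. The root of $\tau$ becomes the distinguished node.

The *unravelling* of $(TG,v)$ is the realisation of a term of $(v,\ell)$. It is unique up to isomorphism. The following facts hold for any state update computed by $k$ rounds of message passing.

- **(U1)** If $s$ is a term of $(w,t)$, then $\operatorname{val}(s,0)$ is the state of $w$ at time $t$.
- **(U2)** The realisation of a ground term $s$ of positive height lies in $\mathcal G_\Delta$. Each $\varepsilon$-perturbation $u$ of $s$ induces an $\varepsilon$-perturbation of it on which the distinguished node ends in state $\operatorname{val}(s,u)$.

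For (U1), the tree neighbours of a walk of length less than $k$ correspond bijectively to the neighbours of its endpoint. So a walk of length $i$ and its endpoint hold the same vector after $j$ rounds whenever $i+j\le k$, and we induct on $t$. Fact (U2) follows by induction on the height, because distinct entries of $u$ belong to distinct pairs of a node and a time.

## B Omitted proofs

### B.1 From finite nets to formulas

Call a finite set $Q\subseteq X$ *$(N,\varepsilon)$-closed* if $0\in Q$ and every term of height $N$ with leaves in $Q$ has an $\varepsilon$-perturbation with value in $Q$.

An *automaton* for a system has a finite state set $Z$, an initial state $z_0$, and a map $\delta_f:Z^r\to Z$ for each $r$-ary operation $f$. It assigns a state $z(s)$ to each ground term from the bottom up, starting with $z_0$ at the leaves.

**Lemma 1.** *If $Q$ is $(N,\varepsilon)$-closed, there are an automaton and a map $\pi:Z\to X$ such that every ground term $s$ has an $\varepsilon$-perturbation with value $\pi(z(s))$. For a fixed system and $N$, the size $|Z|$ is polynomial in $|Q|$, and linear if all operations are unary.*

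*Proof.* Let $Z$ consist of the terms of height less than $N$ with leaves in $Q$. Put $z_0=0$ and $\pi(z)=\operatorname{val}(z,0)$.

Suppose $z_1,\dots,z_r$ have a common height $j$. If $j<N-1$, let $\delta_f$ return the term $f(z_1,\dots,z_r)$. If $j=N-1$, let it return a point of $Q$ that is the value of an $\varepsilon$-perturbation of this term. Define $\delta_f$ arbitrarily on other tuples.

Let $s$ be ground of height $aN+j$, where $0\le j<N$. We claim that $z(s)$ arises from $s$ by replacing each subterm of height $aN$ by a point of $Q$ that is the value of an $\varepsilon$-perturbation of that subterm. This follows by induction on the height. When a block of $N$ levels is completed, its perturbation and those of the subterms below it concern disjoint occurrences, so they combine into one $\varepsilon$-perturbation. Leaving the top $j$ levels unperturbed then gives the value $\pi(z(s))$. ∎

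**Lemma 2.** *For every automaton for the local system and every $Z'\subseteq Z$, there is a formula $\Phi$ with $\lceil\log_2|Z|\rceil$ variables such that, for each $(TG,v)\in\mathcal G_\Delta$, some term $s$ of $(v,\ell)$ satisfies $\Phi(TG,v)=1\iff z(s)\in Z'$.*

*Proof.* Put $z_w(0)=z_0$. To define $z_w(t)$, take the tree of non-backtracking walks of length at most $k$ from $w$ in $G_t$. Label each walk with the colours and the previous automaton state of its endpoint. Number the nodes according to a fixed representative of the isomorphism type of this labelled tree, and apply the corresponding $\delta_{f_\tau}$. By induction, $z_w(t)=z(s)$ for some term $s$ of $(w,t)$.

As is well known (cf. [3]), this labelled tree is determined by the labelled tree of *all* walks of length at most $k$. Indeed, go down from the root. At each surviving node $x$ of depth $0<j<k$, delete one child whose subtree is isomorphic to the original subtree at the parent of $x$, cut to height $k-j-1$. The backtracking child qualifies, and all choices give isomorphic results.

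There are finitely many labelled trees of all walks. Each is defined by a $\mathsf{GK}$ formula that specifies the root label and the number of children of each type. Encode $Z$ in binary, with $z_0$ as the zero string. Then bit $i$ of $z_w(t)$ is defined by a $\mathsf{GK}$ formula $\varphi_i$ over the colours and the bits $X_1,X_2,\dots$ of the previous states. Likewise, $z_w(t)\in Z'$ is defined by a formula $\varphi_0$. Take $\Phi=(\varphi_0;\,X_i\equiv\mathsf Y\varphi_i\text{ for all }i)$. ∎

### B.2 The controllability lemma

For a $p\times d$ matrix $W$ and a column $U$ of length $p$, write $\mathbf W=I_n\otimes W$ and $\mathbf U=I_n\otimes U$.

**Lemma 3.** *Let $N=nd^2$, and let $M_1,\dots,M_N$ be arbitrary real $nd\times np$ matrices. Put $P_N=M_N$ and $P_j=P_{j+1}\mathbf WM_j$. There is a nonzero real polynomial $g$ such that $g(W,U)\ne0$ implies*
$$\operatorname{Im}(P_1\mathbf W)\subseteq\sum_{j=1}^N\operatorname{Im}(P_j\mathbf U).\tag{$*$}$$

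*Proof.* Treat the entries of $W$ and $U$ as indeterminates, and work with row vectors over the field $\mathbb K=\mathbb R(W,U)$. Put
$$V_0=\mathbb K^{nd},\qquad V_{i+1}=\{\lambda\in V_iM_{N-i}:\lambda\mathbf U=0\}\,\mathbf W .$$
Then $V_N=\{\lambda P_1\mathbf W:\lambda P_j\mathbf U=0\text{ for all }j\}$. If $V_N=0$, every column of $P_1\mathbf W$ is a $\mathbb K$-linear combination of columns of the $P_j\mathbf U$, and a common denominator serves as $g$. So suppose $V_N\neq0$.

Call a polynomial *invariant* if it is unchanged by the substitution $W\mapsto W+U\phi$, for every real row $\phi$ of length $d$. Say that a subspace $V$ of dimension $r\ge1$ has *type $(a,b)$* if there is a nonzero $\omega\in\bigwedge^rV$ whose standard coordinates are invariant polynomials, homogeneous of degree $a$ in $U$ and of degree $b$ in $W$. The space $V_0$ has type $(0,0)$.

Let $V$ have type $(a,b)$. The following rules apply whenever the resulting space is nonzero.

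*(i) If $z$ is a column with $Vz\ne0$, then $\{\lambda\in V:\lambda z=0\}$ has type $(a,b)$ if $z$ is real, and type $(a+1,b)$ if $z$ is a column of $\mathbf U$.*

Write $\omega=\lambda_1\wedge\dots\wedge\lambda_r$ with $\lambda_2z=\dots=\lambda_rz=0$. The contraction of $\omega$ with $z$ is $(\lambda_1z)\,\lambda_2\wedge\dots\wedge\lambda_r\neq0$. Its coordinates are bilinear in those of $z$ and $\omega$, so they are invariant and have the stated degrees.

*(ii) If $L$ is a real matrix, then $VL$ has type $(a,b)$.*

As long as $L$ is not injective on $V$, use (i) to cut $V$ by a coordinate hyperplane that misses some vector of $V$ annihilated by $L$. This changes neither $VL$ nor the type. Once $L$ is injective, apply $\bigwedge^rL$ to $\omega$.

*(iii) If $V\mathbf U=0$, then $V\mathbf W$ has type $(a,b+\dim V\mathbf W)$.*

As in (ii), we may assume that $\mathbf W$ is injective on $V$. The vector $\omega'=\omega\bigwedge^r\mathbf W$ is nonzero and has the stated degrees. The substitution fixes $\omega$ and replaces $\mathbf W$ by $\mathbf W+\mathbf U(I_n\otimes\phi)$. This matrix agrees with $\mathbf W$ on $V$, so $\omega'$ is invariant.

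These rules lead from $V_0$ to $V_N$. Dimension never increases, and each increase of $a$ lowers it by one. Rule (iii) is used $N$ times. So $V_N$ has a type $(a,b)$ with
$$a\le nd-1,\qquad b\ge N=nd^2 .$$

It remains to show that a nonzero invariant $F$ of degrees $(a,b)$ satisfies $b\le da$, which is a contradiction. We use the classical $\mathfrak{sl}_2$ argument. Let $w$ be a column of $W$ and put
$$\Omega=\sum_iU_i\frac{\partial}{\partial w_i},\qquad\Omega^*=\sum_iw_i\frac{\partial}{\partial U_i}.$$
These operators are adjoint for the inner product in which monomials $x^\alpha$ are orthogonal with squared norm $\alpha!$. Invariance gives $\Omega F=0$. Hence $\Omega F_j=0$ for the component $F_j$ of degree $j$ in $w$. The commutator $\Omega\Omega^*-\Omega^*\Omega$ multiplies $F_j$ by $a-j$, so
$$0\le\|\Omega^*F_j\|^2=(a-j)\|F_j\|^2 .$$
Thus $F$ has degree at most $a$ in each of the $d$ columns of $W$, and $b\le da$. ∎

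### B.3 Proofs of Theorems 1 and 3

**Lemma 4.** *Fix a truncated-ReLU architecture, and consider either its global system for $n$ nodes or its local system for $\Delta$. In the local case put $n=1$. There is a nonzero integer polynomial $q$ such that, if $q(\theta)\ne0$, then for every $\varepsilon$ there is an $(nd^2,\varepsilon)$-closed set of size $O(\varepsilon^{-nd})$. If $\theta$ is rational, the set can be chosen rational.*

*Proof.* **Form of the operations.** The features and state of a node enter $M$ only through $C(c\|h)$ and $A(c\|h)$. Here $C$ and $A$ are the weights of the first layer of neurons on a node's own vector and on the neighbour sum. Stack $C$ and $A$ into a matrix with $p$ rows. Let $W$ consist of its columns for $h$, and let $U$ be its column for the first feature. Every operation then has the form
$$f(x_1,\dots,x_r;u_1,\dots,u_r)=F_f(y_1,\dots,y_r),\qquad y_i=\mathbf Wx_i+\mathbf Uu_i+b_{f,i},$$
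where $u_i\in\mathbb R^n$ and $b_{f,i}$ is the contribution of the colours. The entries of $W$ and $U$ are distinct coordinates of $\theta$, and $F_f$ does not depend on them.

A *pattern* chooses one of the three affine pieces of $\sigma$ for each neuron at each node. Under a pattern, every preactivation and the output become affine functions of $y=(y_1,\dots,y_r)$. Let $\mathcal H_f$ be the finite set of hyperplanes on which some nonconstant preactivation, under some pattern, equals $0$ or $1$. By induction on the layers, $F_f$ agrees with the affine map of a single pattern on each *region*, that is, each component of the complement of $\bigcup\mathcal H_f$.

Let $\mathcal M$ be the finite set of coefficient matrices of the $y_i$ in these affine maps, over all operations and patterns.

**The exceptional set.** Call $\theta$ *nondegenerate* if:

- **(N1)** no hyperplane of any $\mathcal H_f$ is invariant under all translations $(\mathbf Uu_1,\dots,\mathbf Uu_r)$;
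- **(N2)** inclusion $(*)$ holds for all $M_1,\dots,M_N\in\mathcal M$, where $N=nd^2$.

These conditions are first-order over the reals with integer coefficients, so the degenerate weights form a semialgebraic set. Fix all weights other than $W$ and $U$. Then (N1) excludes finitely many proper subspaces for $U$, and (N2) excludes a null set by Lemma 3. By Fubini's theorem the degenerate set is null.

Take a quantifier-free definition of this set, and let $q$ be the product of the nonzero polynomials occurring in it. Membership is locally constant where $q\ne0$, and a null set has no interior. So $q$ vanishes on all degenerate weights.

**Steering.** Fix a nondegenerate $\theta$. The constants $\kappa_i>0$ below depend only on the system.

By (N1), the signed distance from $y$ to a hyperplane of $\mathcal H_f$ is a nonconstant affine function of $u$, whose linear part does not depend on the $x_i$. Its absolute value is therefore below $\kappa_1\varepsilon$ on only an $O(\kappa_1)$ fraction of the cube $\|u\|_\infty\le\varepsilon/2$. For small $\kappa_1$, and for all $x_i$, some $u$ in this cube puts $y$ at distance at least $\kappa_1\varepsilon$ from every hyperplane.

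Let $s$ be a term of height $N$ whose leaves $x^0$ lie in $X$. Making these choices from the bottom up gives a perturbation $u^0$. All operations are Lipschitz. So there is $\kappa_2\le\frac12$ such that every occurrence stays in its region when the leaves $x$ and the perturbation $u$ are within $\kappa_2\varepsilon$ of $x^0$ and $u^0$ in the maximum norm. On this neighbourhood the value is
$$Lx+Ju+b,$$
where $(L,J,b)$ depends only on the shape and the regions. It thus ranges over a finite set independent of $\varepsilon$.

Consider one leaf, and let $M_1,\dots,M_N\in\mathcal M$ be the coefficient matrices along its unique path to the root. The block of $L$ for this leaf is $P_1\mathbf W$. The perturbation entering the path at level $j$ has block $P_j\mathbf U$ in $J$. So (N2) gives $\operatorname{Im}L\subseteq\operatorname{Im}J$.

Consequently $\operatorname{val}(s,u^0)$ lies in $S\cap X$, where $S=b+\operatorname{Im}J$ is one of finitely many affine subspaces. Keep $x=x^0$ and let $u$ vary within $\kappa_2\varepsilon$ of $u^0$. These are $\varepsilon$-perturbations. Since $J$ comes from a finite set, their values cover the ball of radius $\kappa_3\varepsilon$ in $S$ around $\operatorname{val}(s,u^0)$.

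Let $Q$ consist of $0$ and a $\kappa_3\varepsilon$-net of each $S\cap X$. Then $Q$ is $(N,\varepsilon)$-closed, and the nets can be chosen of size $O(\varepsilon^{-nd})$. For rational $\theta$, each $S\cap X$ is a rational polytope, so they can also be chosen rational. ∎

*Proof of Theorem 1.* Apply Lemmas 4 and 1 to the local system, and then Lemma 2 with $Z'=\{z:\mathsf{out}(\pi(z))=1\}$. For each $(TG,v)\in\mathcal G_\Delta$, some term $s$ of $(v,\ell)$ has an $\varepsilon$-perturbation $u$ with $\Phi(TG,v)=\mathsf{out}(\operatorname{val}(s,u))$. By (U2), this is the verdict of $T$ on an $\varepsilon$-perturbation of the unravelling. Since $|Z|$ is polynomial in $1/\varepsilon$, the formula has $O(\log(2/\varepsilon))$ variables. ∎

*Proof of Theorem 3.* Apply Lemmas 4 and 1 to the global system, whose ground terms are sequences of snapshots. In state $z$, the automaton applies $\mathsf{out}$ to each node's component of $\pi(z)$. ∎

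### B.4 Proof of Theorem 2

*(1)⇒(2).* Given $\Phi$, we let the state at $(v,t)$ hold the truth values of $\varphi_0,\dots,\varphi_r$. The previous state then supplies the values of $X_1,\dots,X_r$, also at $t=1$.

The network evaluates subformulas in order of depth, copying forward the values it still needs. Copying, negation, conjunction and $\Diamond^{\ge j}$ correspond to the affine forms
$$x_v,\qquad 1-x_v,\qquad x_v+y_v-1,\qquad \sum_{\{v,w\}\in E}x_w-j+1 .$$
On Boolean arguments, such a form $\lambda$ is at least $1$ if the result is true and at most $0$ otherwise. We use the preactivation $5\lambda-2$, which is at least $3$ or at most $-2$.

Degrees and values are bounded. So if the weights and features change by a small enough amount, and all earlier neurons keep their Boolean values, each preactivation changes by less than $1$. By induction on time and layers, every neuron keeps its Boolean value exactly. The output function reads the coordinate for $\varphi_0$.

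*(2)⇒(3)⇒(4).* Nonempty open sets are not null, and almost all weights are algebraically independent.

*(4)⇒(1).* We have $q_\Delta(\theta)\neq0$. Apply Theorem 1 with an $\varepsilon$ for which $T$ is robust. The unravelling of $(TG,v)$ lies in $\mathcal G_\Delta$, so all its $\varepsilon$-perturbations receive its own verdict. By (U1) and (U2), that verdict is $T(TG,v)$. ∎

### B.5 Proof of Theorem 4

(1) Whether a finite rational set is $(d^2,\varepsilon)$-closed is a sentence of linear real arithmetic. Enumerate such sets until a closed one is found, which happens by Lemma 4. The constructions of Lemmas 1 and 2 are then effective.

(2) By robustness, the computed formula is equivalent to $T$ on $\mathcal G_\Delta$. Formulas are closed under Boolean operations, so it suffices to decide satisfiability on $\mathcal G_\Delta$.

Let $k\ge1$ bound the modal depth of a formula. The vector of truth values of $\varphi_0,\dots,\varphi_r$ is a finite state, initially zero, updated by $k$ rounds of message passing. By (U1) and (U2), the vectors occurring at time $t$ in members of $\mathcal G_\Delta$ form the set $R_t$ of values of ground terms of height $t$. The set $R_{t+1}$ is obtained by applying the finitely many operations to tuples from $R_t$. Compute $R_1,R_2,\dots$ until a set repeats, and check whether some vector makes $\varphi_0$ true.

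(3) We use the following consequence of [17], obtained by generating the input of their network with a finite chain of extra neurons. From a Turing machine one can compute a rational recurrence $h'=\sigma(Ah+b)$ such that, starting from $0$, a designated coordinate reaches $1$ if and only if the machine halts.

This is a TGNN with zero weights on features and neighbours, so it is $\varepsilon$-robust for every $\varepsilon$. Let it accept when the designated coordinate is below $1$. It accepts all of $\mathcal G_0$, or equivalently agrees with a network that always accepts, exactly when the machine does not halt. ∎

### B.6 Proof of Theorem 5

Fix a global system, or a local system with $n=1$. There are countably many such systems. By the arguments of B.1 and B.3, it suffices to find $N$ such that, for almost all $\theta$, there is an $(N,\varepsilon)$-closed set for every $\varepsilon$.

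Values of terms are real analytic in the weights, leaves and perturbations. We use the fact that a real analytic function on a Euclidean space either vanishes identically or has a null zero set.

In the global system, all nodes are called *tracked*. In the local system, the tracked node is the root of the top operation, followed downwards through the arguments belonging to the root.

**Step 1: erasing the state.** Suppose that $\theta$ has no zero entry, and consider a term of height $2n$. A neuron that reads features has, at a node $v$ of an occurrence, the preactivation
$$\alpha u_v+\beta\sum_{\{v,w\}\in E}u_w+O(1).$$
Here $\alpha\ne0$, and the remainder is bounded independently of $u$.

Choose $u$ so that all these linear forms are nonzero. Arrange also that each tracked node $v$ has one level at which each of its forms has the sign of its $\alpha$, and one level at which each has the opposite sign. For this, take $u_v=\pm1$ at these two levels and make the other entries there small. Under the perturbation $Ru$ with $R\to\infty$, every neuron that reads features converges to $0$, $1$ or $-1$.

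For a sigmoidal TGNN, the value of the term converges to the result of running the remaining layers of the top operation on these constants. For a GRU or LSTM, each coordinate of the gate $f$ of each tracked node tends to $0$ at some level. The limit is then determined by the limiting constants alone.

In all cases the limit is $x^*(\theta)$ for some $x^*$ in a finite set $\mathcal X$ of analytic maps. These maps are defined on the whole weight space, and $\mathcal X$ depends neither on $\theta$ nor on the leaves.

**Step 2: one good choice of weights.** We choose $\theta_0$ with zero weights on neighbours and on all features but the first. Each node then runs its own recurrence, driven by its first feature $\xi$, which an unrestricted perturbation can set freely. We show that from any state, and for all large $N'$, some input sequence makes the Jacobian of the final state with respect to $\xi_1,\dots,\xi_{N'}$ surjective. Write $h_0=\xi$.

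*Sigmoidal TGNNs.* All widths are at least $d$, so we can realise $h_j'=\rho(h_{j-1})$, where $\rho$ is an iterate of $\sigma$ and $\rho'>0$.

*GRUs.* With both gates constant at $\frac12$, we can realise $h'_j=\frac12(h_j+\tanh h_{j-1})$.

In these two cases, the final $h_j$ has positive derivative in $\xi_{N'-j+1}$ and does not depend on later inputs. So the Jacobian has an invertible triangular submatrix.

*LSTMs.* Choose distinct $f_1,\dots,f_d\in(0,1)$ and realise
$$s_j'=f_js_j+\tfrac12\tanh(1+\xi),\qquad h_j'=\operatorname{sig}(h_{j-1})\tanh s'_j .$$
Under $\xi=0$, every state converges, coordinate by coordinate, to the same fixed point, which has all $s_j>0$. The linearisation there is
$$s'=Fs+\gamma\mathbf 1\xi,\qquad h'=Es'+Sh+\kappa e_1\xi .$$
Here $F=\operatorname{diag}(f_j)$, the matrix $E$ is diagonal, $\gamma,\kappa>0$, and $S$ is nonzero exactly on its subdiagonal.

The Hautus test [18] says that $b,Ab,\dots,A^{2d-1}b$ span $\mathbb R^{2d}$ if no complex left eigenvector of $A$ annihilates $b$. In our case, a left eigenvector $(\alpha,\beta)$ with eigenvalue $\lambda$ satisfies
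$$(\alpha+\beta E)F=\lambda\alpha,\qquad\beta S=\lambda\beta,$$
and its product with the input vector is $\gamma(\alpha+\beta E)\mathbf 1+\kappa\beta_1$. If $\lambda\neq0$, then $\beta=0$ and $\alpha$ has exactly one nonzero entry. If $\lambda=0$, then $\alpha+\beta E=0$ and $\beta_1$ is the only nonzero entry of $\beta$. The product is nonzero in both cases.

So the Jacobian with respect to $2d$ consecutive inputs is invertible at the fixed point, and hence near it. A long sequence of zero inputs therefore has the required property.

**Step 3: almost all weights.** Fix an $N'$ that works for all node states occurring in the vectors $x^*(\theta_0)$, for $x^*\in\mathcal X$. Take a shape of height $N'$ and assign maps from $\mathcal X$ to its leaves. Let $J$ be the Jacobian of the value with respect to the perturbation.

The function $\det(JJ^\top)$ is analytic in $(\theta,u)$. By Step 2 it is nonzero at some $(\theta_0,u_0)$, so it is nonzero at $(\theta,u_0)$ for almost all $\theta$. Fix a $\theta$ without zero entries for which this holds for all of the finitely many shapes and assignments.

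**Step 4: small perturbations.** Let $N=2n+N'$, and take a term of height $N$ with leaves $x$ in $X$. Perturb its subterms of height $2n$ as in Step 1, and its top $N'$ levels by the corresponding $u_0$. For large $R$, the Jacobian with respect to the perturbation is surjective, by continuity. By analyticity in $u$, it is then also surjective at some $u$ with $\|u\|_\infty<\varepsilon$. Let $q_x\in X$ be the value at this $u$.

By the implicit function theorem, every term of the same shape with leaves near $x$ has an $\varepsilon$-perturbation with the same value $q_x$. There are finitely many shapes, and for each the set of leaf tuples is compact. So finitely many values $q_x$ suffice. Together with $0$ they form an $(N,\varepsilon)$-closed set. ∎

### B.7 Proof of Theorem 6

In all three parts, $m=d=1$ and the network accepts if $h\ge\frac12$.

(1) Use a single neuron. On an isolated node it computes $h'=\lambda h+\beta c+\alpha$. For $(\lambda,\beta,\alpha)$ near $(0.6,\,0.1,\,0.15)$, no truncation occurs.

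Since $\lambda>\frac12$, the sums $S=\sum_{i\ge0}c_i\lambda^i$ with $c_i\in\{0,1\}$ fill the interval $[0,1/(1-\lambda)]$. For two biases $\alpha<\alpha'$ near $0.15$, we can therefore choose $S$ with
$$\frac{\alpha}{1-\lambda}+\beta S<\frac12<\frac{\alpha'}{1-\lambda}+\beta S .$$
For large $\ell$, the word $c_\ell\cdots c_1c_0$ is accepted under $\alpha'$ and rejected under $\alpha$.

So, within a small box, the weights expressing a given property form a Borel set that meets each line in the direction of $\alpha$ at most once. This set is null by Fubini's theorem, and $\mathcal L$ is countable.

(2) Take $M_1=\sigma(5c-2)$, $M_2=\sigma(0.8h+0.1)$ and the cell $\sigma(0.1M_1+0.75M_2+0.075)$, with zero weights on neighbours. For all weights in a small neighbourhood, depending on $\Delta$, the network $M_1$ returns the unperturbed colour on every $\frac1{10}$-perturbation of a member of $\mathcal G_\Delta$. So the TGNN is robust. On isolated nodes it computes the recurrence of part (1), and the same argument applies to the bias of the cell.

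(3) Use two layers. The first has the neurons $\sigma(5c-2+0.01S)$ and $\sigma(3-5c+0.01S)$, where $S$ is the sum of the neighbours' features. The second has the neuron $\sigma(\alpha S_1-\beta S_2)$, where $S_1,S_2$ are the neighbour sums of the first two neurons and $\alpha=\beta=1$. Let all weights, including the zero ones, vary in a small neighbourhood.

Consider inputs with one snapshot, a star pointed at its centre. The centre has colour $0$. There are $n_1\ge1000$ leaves of colour $1$ and $n_0\le2n_1$ leaves of colour $0$. Such an input is its own unravelling.

Under any $\frac1{10}$-perturbation, the first layer returns exactly $(1,0)$ or $(0,1)$ at a leaf, according to its colour. At the centre $S\ge0.7n_1\ge700$, so it returns $(1,1)$. Hence the network is $\frac1{10}$-robust on these stars, and accepts exactly when
$$\alpha n_1-\beta n_0+\gamma\ge\tfrac12,$$
where $\gamma$ depends only on the weights. These verdicts determine $\alpha/\beta$. Each formula therefore agrees with them for only a null set of weights, and $\mathcal L$ is countable. ∎
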